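# On the second algebraic dual of convex cones in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many duality arguments identify a convex cone with the dual of its dual. For algebraic duals, the canonical embedding $J_E$ of a real linear space $E$ is surjective only in finite dimension. Nevertheless, it can map an infinite dimensional convex cone $K$ onto its second dual cone $(K')'$. In this article, we ask for which cones this happens. For cones of countable dimension, it happens exactly when $K$ is algebraically closed and each of its points lies in the intrinsic core of a finite dimensional face. For such cones, an equivalent dual criterion is that $K$ equals its bipolar cone, its lineality space has finite dimension, and $K'$ spans the annihilator of this space. The dual criterion is necessary in every dimension, but we construct a cone of dimension $2^{\aleph_0}$ for which it is not sufficient. Its sufficiency in dimension $\aleph_1$ is independent of ZFC (if ZFC is consistent), even under the assumption $2^{\aleph_0}=\aleph_2$. We obtain the same independence for the continuity of linear functionals that are nonnegative on a closed, generating, convex cone in $\mathbb R^{\omega_1}$, and for a statement on linear scalarization in vector optimization.

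**Keywords:** Linear space, convex cone, dual cone, canonical embedding, intrinsic core, automatic continuity, independence, vector optimization

**Mathematics Subject Classification:** 06F20, 46A40, 03E35, 90C29

## 1 Introduction

Dual cones provide the multipliers of conic optimization and the weights of linear scalarization. When a real linear space $E$ carries no topology, the natural dual of a convex cone $K\subseteq E$ is the cone $K'$ of all linear functionals that are nonnegative on $K$. Dualizing again gives a cone $(K')'$ in the second algebraic dual space $E''$. It should be distinguished from the bipolar cone $K''$, which is a subset of $E$.

Khazayel, Farajzadeh, Günther and Tammer [12] studied these objects in connection with the intrinsic core. Their Proposition 2.15 shows that every algebraically closed, convex cone in a finite dimensional space satisfies

$$(K')'=J_E[K]. \tag{R}$$

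The proof uses the surjectivity of the canonical embedding $J_E:E\to E''$, which fails in every infinite dimensional space. However, (R) only concerns functionals that are nonnegative on $K'$. It holds, for instance, for the cone of finitely supported, nonnegative sequences. This leads to our question: *which convex cones satisfy* (R)?

Writing $l(K)$ for the lineality space of $K$, we compare (R) with a dual and a facial condition:

- **(D)** $K=K''$, $\dim l(K)<\infty$, and $\operatorname{aff}K'=(l(K))^\perp$.
- **(F)** $K$ is algebraically closed, and each point of $K$ lies in the intrinsic core of a finite dimensional face of $K$.

For a pointed cone, (D) says that $K=K''$ and that every linear functional is a difference of two elements of $K'$. The implications (R) ⇒ (D) ⇒ (F) always hold. With $\mathfrak c:=2^{\aleph_0}$, our results on their converses are the following:

- For cones of countable dimension, all three conditions are equivalent (Theorem 3.3).
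- In dimension $\aleph_1$, (F) does not imply (D) (Example 3.5).
- In dimension $\mathfrak c$, (D) does not imply (R) (Theorem 4.3).
- If ZFC is consistent, then the implication (D) ⇒ (R) in dimension $\aleph_1$ can be neither proved nor refuted from ZFC and $\mathfrak c=\aleph_2$ (Corollary 4.6).

The implication (D) ⇒ (R) is an automatic continuity statement for the space $E'\cong\mathbb R^I$. For countable $I$, it follows from Klee's theorem that a linear functional on a Fréchet space is continuous if it is nonnegative on a closed, generating, convex cone (see Schaefer [15, V.5.5]). The classical extension to bornological spaces, stated at the same place, also requires bounded sets to split into differences of bounded sets of positive elements. We show that, without such a requirement, Klee's theorem fails for $\mathbb R^{\mathfrak c}$ and is undecidable for $\mathbb R^{\omega_1}$.

Cones satisfying (R) are weakly complete, and thus belong to the theory developed by Choquet [4]. The reflexive cones of Casini, Miglierina, Polyrakis and Xanthos [3] are a different notion, defined by weak compactness in a Banach space. The closest analogue of our independence result seems to be Whitehead's problem for abelian groups, see Shelah [17], and Eklof and Shelah [7] for its relation to reflexivity. To our knowledge, neither the facial characterization nor the independence has been stated before.

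The article is organized as follows. Section 2 collects notation and auxiliary results. Section 3 treats countable dimension, and Section 4 contains the counterexamples and the independence theorem. An application to vector optimization is given in Section 5, followed by concluding remarks in Section 6.

## 2 Preliminaries in linear spaces

Let $E$ be a real linear space with algebraic dual space $E'$. Put $E'':=(E')'$ and $J_E(x)(x'):=x'(x)$. A convex cone is a nonempty set $K\subseteq E$ with $\mathbb R_+\cdot K=K=K+K$. We write

$$
\begin{aligned}
K'&:=\{x'\in E'\mid \forall\,k\in K:\ x'(k)\ge0\},\\
K''&:=\{x\in E\mid \forall\,x'\in K':\ x'(x)\ge0\},
\end{aligned}
$$

and $l(K):=K\cap(-K)$. The annihilator of $l(K)$ in $E'$ is $(l(K))^\perp$. The cone $K$ is *pointed* if $l(K)=\{0\}$, and *generating* if $\operatorname{aff}K=K-K$ equals $E$. It is *algebraically closed* if it contains the endpoints of each open segment that it contains. Its *intrinsic core* $\operatorname{icor}K$ is its algebraic interior relative to $\operatorname{aff}K$.

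The dimension of a set is the Hamel dimension of its span, and "countable" includes "finite". Let $\mathbb N:=\{1,2,\dots\}$. The space of finitely supported real functions on a set $I$ is $\mathbb R^{(I)}$. Its unit vectors are denoted by $e_i$, and its dual space is $\mathbb R^I$.

Weak topologies serve only as tools. By the bipolar theorem, $K''$ is the $\sigma(E,E')$-closure of $K$, and $(K')'$ is the $\sigma(E'',E')$-closure of $J_E[K]$. Hence, (R) means that $K$ is $\sigma(E,E')$-complete.

### 2.1 Faces and order intervals

A *face* of $K$ is a convex cone $F\subseteq K$ such that $a,b\in K$ and $a+b\in F$ imply $a,b\in F$. For $k\in K$, define

$$[0,k]_K:=K\cap(k-K),\qquad F_k:=\mathbb R_+\cdot[0,k]_K.$$

**Lemma 2.1** *Let $K\subseteq E$ be a convex cone. Then, the following hold:*

1° *$F_k$ is the smallest face containing $k$, and the only face having $k$ in its intrinsic core.*

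2° *Every face $F$ satisfies $K\cap\operatorname{span}F=F$.*

**Proof:**

1° The first claim follows from the definitions. For the second, see Díaz Millán and Roshchina [5, Cor. 3.14].

2° If $x=a-b\in K$ with $a,b\in F$, then $x+b\in F$, hence $x\in F$. □

Thus, (F) holds if and only if $K$ is algebraically closed and all sets $[0,k]_K$ have finite dimension.

### 2.2 Reduction to pointed cones and a test for (R)

**Lemma 2.2** *Write $\operatorname{aff}K=l(K)\oplus E_0$ and put $K_0:=K\cap E_0$. Then $K_0$ is pointed and generating in $E_0$. Each of (R), (D), (F) holds for $K$ if and only if $\dim l(K)<\infty$ and the same condition holds for $K_0\subseteq E_0$.*

**Proof:** Put $L:=l(K)$ and identify $E$ with $L\times E_0\times W$ for a complement $W$ of $\operatorname{aff}K$. Then $K=L\times K_0\times\{0\}$, which gives the first claim. Moreover,

$$K'=\{0\}\times K_0'\times W',\qquad K''=L\times K_0''\times\{0\},$$

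and $(K')'$ is the product of the second dual space of $L$, the cone $(K_0')'$ and $\{0\}$. The order intervals of $K$ are the sets $L\times[0,k]_{K_0}\times\{0\}$. The equivalences follow, since $J_L$ is surjective exactly when $\dim L<\infty$ (see Holmes [9, p. 3]). □

We need the following case of the Mackey–Ulam theorem (see Köthe [13, §28.8]).

**Proposition 2.3** *Assume that $\dim E\le\mathfrak c$. If $\xi\in E''$ is bounded on every pointwise bounded subset of $E'$, then $\xi\in J_E[E]$.*

Both of our positive results will be derived from the next lemma.

**Lemma 2.4** *Assume that $\dim E\le\mathfrak c$ and $K=K''$. Suppose that, for every pointwise bounded sequence $(v_n)$ in $E'$, there is $p\in K'$ with*

$$p\pm4^{-n}v_n\in K'\qquad\text{for all sufficiently large }n. \tag{1}$$

*Then $K$ satisfies (R).*

**Proof:** Clearly, $J_E[K]\subseteq(K')'$. Take $\xi\in(K')'$. If $\xi$ were unbounded on a pointwise bounded set, we could choose $v_n$ in this set with $|\xi(v_n)|\ge5^n$. But (1) gives $|\xi(v_n)|\le4^n\xi(p)$ for large $n$, a contradiction. By Proposition 2.3, $\xi=J_E(x)$ for some $x\in E$, and then $x\in K''=K$. □

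## 3 New algebraic characterizations in countable dimension

We begin with the implications that need no assumption on the dimension.

**Proposition 3.1** *For every convex cone, (R) implies (D), and (D) implies (F).*

**Proof:** By Lemma 2.2, we may assume that $K$ is pointed.

Suppose (R) holds. If $x\in K''$, then $J_E(x)\in(K')'=J_E[K]$, so $x\in K$. If $\xi\in E''$ vanishes on $K'$, then $\pm\xi\in J_E[K]$, so $\xi=0$. Therefore, $K'$ spans $E'$.

Suppose (D) holds. The cone $K=K''$ is algebraically closed. Every element of $K'$ is bounded on $[0,k]_K$, hence so is every element of $E'=K'-K'$. If $[0,k]_K$ contained a linearly independent sequence $(x_n)$, a functional with $x'(x_n)=n$ would contradict this. □

For the converse, we extend functionals from one face to the next while preserving a lower bound.

**Lemma 3.2** *Let $C$ be a closed, pointed, convex cone in a finite dimensional space $V$, and let $\rho$ be a seminorm on $V$. Let $F$ be a face of $C$ and $U:=\operatorname{span}F$. Every $u'\in U'$ with $u'>\rho$ on $F\setminus\{0\}$ has an extension $v'\in V'$ with $v'>\rho$ on $C\setminus\{0\}$.*

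**Proof:** We may assume $C\neq\{0\}$. Let $B$ be the intersection of $C$ with the unit sphere of some norm. Consider the compact, convex set and the closed, convex cone

$$Q:=\operatorname{conv}\{(x,\rho(x))\mid x\in B\},\qquad G:=\{(u,t)\in U\times\mathbb R\mid t\ge u'(u)\}.$$

They are disjoint. Indeed, let $(u,t)=\sum_i\lambda_i(x_i,\rho(x_i))$ with $\lambda_i>0$, $x_i\in B$ and $u\in U$. Then $u\in F$ by Lemma 2.1 (2°), so all $x_i$ belong to $F$. It follows that $t<u'(u)$.

By strict separation, there is $(w',s)\in V'\times\mathbb R$ such that $w'(x)-st$ is positive on $Q$ and nonpositive on $G$. The latter means that $s\ge0$ and $w'=su'$ on $U$. Let $\tilde u'\in V'$ be any extension of $u'$. As $Q$ is compact, the pair $(w'+\varepsilon\tilde u',s+\varepsilon)$ has the same properties for small $\varepsilon>0$. Thus, we may assume $s>0$ and take $v':=w'/s$. □

**Theorem 3.3** *For a convex cone $K\subseteq E$ of countable dimension, the conditions (R), (D) and (F) are equivalent.*

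**Proof:** It remains to prove that (F) implies (R). By Lemma 2.2, let $K$ be pointed and generating. Choose $k_1,k_2,\ldots\in K$ spanning $E$, and put

$$K_0:=\{0\},\qquad K_n:=F_{k_1+\dots+k_n},\qquad E_n:=\operatorname{span}K_n.$$

The spaces $E_n$ have finite dimension and increase to $E$. By Lemma 2.1, $K_n=K\cap E_n$. This cone is algebraically closed, hence closed in $E_n$, and it is a face of $K_{n+1}$.

We first show that $K=K''$. Take $x\notin K$ and $m$ with $x\in E_m$. Some element of $E_m'$ is nonnegative on $K_m$ and negative at $x$. After adding a small multiple of a functional that is positive on $K_m\setminus\{0\}$, it is positive on $K_m\setminus\{0\}$ and still negative at $x$. Repeated use of Lemma 3.2 with $\rho=0$ extends it to an element of $K'$. Hence, $x\notin K''$.

Now, let $(v_n)$ be pointwise bounded in $E'$, and consider the seminorm $\rho(x):=\sup_n|v_n(x)|$. Starting from $K_0$ and applying Lemma 3.2 repeatedly, we get $p\in E'$ with $p\ge\rho$ on $K$. Then (1) holds, and Lemma 2.4 applies. □

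**Remark 3.4** *For $\rho=0$, Lemma 3.2 is a familiar extension property of strictly positive functionals (compare van Dobben de Bruyn [6]). The equality $K=K''$ also follows from the work of Kakutani and Klee [11]. Notice that $k\in\operatorname{icor}K$ implies $F_k=K$. Thus, by Proposition 3.1, every infinite dimensional cone satisfying (R) has an empty intrinsic core, and so lies outside the class of relatively solid cones on which [12] concentrates.*

The countability assumption in Theorem 3.3 cannot be dropped.

**Example 3.5** For an infinite set $I$, consider the pointed, convex cone

$$K_I:=\{(u,x,s)\in\mathbb R\times\mathbb R^{(I)}\times\mathbb R^{(I)}\mid u\ge0,\ \forall\,i\in I:\ s_i\ge0,\ x_i^2\le us_i\}.$$

It has dimension $|I|$. Each index $i$ contributes a second-order cone constraint in three coordinates, so $K_I=K_I''$. On the order interval below $(\bar u,\bar x,\bar s)$, we have $s_i=x_i=0$ whenever $\bar s_i=0$. Hence, (F) holds. For countable $I$, Theorem 3.3 gives (R).

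Let $I$ be uncountable and $(\alpha,a,b)\in K_I'$. Evaluation at $(1,x,(x_i^2)_i)$ yields

$$\alpha+\sum_i(a_ix_i+b_ix_i^2)\ge0\qquad\text{for all }x\in\mathbb R^{(I)}.$$

If $a_i\ne0$, the $i$-th summand can be made negative. If this occurred for uncountably many $i$, infinitely many summands could be made smaller than one fixed negative number, which is impossible. So $a$ has countable support. Consequently, $K_I'$ is not generating, and (D) fails.

## 4 Convex cones of uncountable dimension

We now study whether (D) implies (R).

### 4.1 Construction of cones from Hamel bases

Put $X:=\mathbb R^{\mathbb N}$, and regard $X$ as a subspace of the compact metrizable space $T:=[-\infty,\infty]^{\mathbb N}$. Fix a compatible metric $d\le1$ on $T$. Define $\varphi_0(t):=1$ and $\varphi_n(t):=t(n)^2$ for $n\in\mathbb N$.

Let $H$ be a Hamel basis of $X$, which is necessarily uncountable. We identify the coefficients of $x\in X$ with respect to $H$ with a finitely supported signed measure $\mu_x$, so that $x=\sum_{h\in H}\mu_x(\{h\})\,h$.

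**Definition 4.1** *A family $\Phi$ of lower semicontinuous functions $T\to[0,\infty]$ is called admissible for $H$ if:*

1° *it contains $\varphi_0,\varphi_1,\dots$, and all its members are finite on $H$;*

2° *every finite, positive Borel measure on $T$ that integrates all members of $\Phi$ is concentrated on a finite subset of $H$.*

The use of unbounded integrands to restrict supports goes back to Hewitt [8]. Here, it allows us to obtain the cone spanned by $H$ as a projection of a closed cone.

**Proposition 4.2** *Let $\Phi$ be admissible for $H$, and put $E:=\mathbb R^{(\mathbb N)}\times\mathbb R^{(\Phi)}$. There is a pointed, generating, convex cone $K\subseteq E$ satisfying (D), together with $k\in K$ and $\xi\in E''\setminus J_E[E]$, such that*

$$0\le\xi(x')\le x'(k)\qquad\text{for all }x'\in K'. \tag{2}$$

*In particular, $K$ has dimension $|\Phi|$ and does not satisfy (R).*

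**Proof:** In $E'=X\times\mathbb R^\Phi$, consider the convex cone

$$P:=\Big\{(x,g)\ \Big|\ \mu_x\ge0,\ \forall\,\varphi\in\Phi:\ g(\varphi)\ge\int\varphi\,d\mu_x\Big\}.$$

*Step 1: $P$ is generating.* It contains $(0,g)$ for every $g\ge0$, and $(h,(\varphi(h))_{\varphi\in\Phi})$ for every $h\in H$. These elements span $E'$.

*Step 2: $P$ is closed in the product topology.* Let a net $(x_\beta,g_\beta)$ in $P$ converge to $(x,g)$, and put $\mu_\beta:=\mu_{x_\beta}$. The masses $\mu_\beta(T)\le g_\beta(\varphi_0)$ are eventually bounded. Passing to a subnet, we may assume that $\mu_\beta$ converges weak* in $C(T)^*$ to a positive measure $\mu$. By lower semicontinuity,

$$\int\varphi\,d\mu\le\liminf_\beta\int\varphi\,d\mu_\beta\le g(\varphi)\qquad\text{for all }\varphi\in\Phi. \tag{3}$$

Hence, $\mu$ is concentrated on a finite subset of $H$.

Fix $n$. For $m\in\mathbb N$, the function $\tau_m(t):=\max\{-m,\min\{t(n),m\}\}$ is continuous on $T$, and $|t(n)-\tau_m(t)|\le\varphi_n(t)/m$ for $t\in X$. Integrating against $\mu_\beta$ and taking the limit in $\beta$, we obtain

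$$\Big|x(n)-\int\tau_m\,d\mu\Big|\le\frac{g(\varphi_n)}m.$$

Letting $m\to\infty$ shows that $x=\sum_h\mu(\{h\})\,h$. Thus, $\mu=\mu_x$, and (3) gives $(x,g)\in P$.

*Step 3: The cone $K$.* Define

$$K:=\{y\in E\mid\forall\,x'\in P:\ x'(y)\ge0\}.$$

By Step 2 and the bipolar theorem, $K'=P$ and $K''=K$. By Step 1, $K$ is pointed and satisfies (D). It contains all vectors $(0,e_\varphi)$. Since $t(n)+1+t(n)^2\ge0$ on $X$, it also contains all vectors $(e_n,e_{\varphi_0}+e_{\varphi_n})$. So $K$ is generating.

*Step 4: The functional $\xi$.* For $h\in H$, put $\xi_h(x,g):=\mu_x(\{h\})$. Each $\xi_h$ satisfies (2) with $k:=(0,e_{\varphi_0})$. These functionals are linearly independent and vanish on $\{0\}\times\mathbb R^\Phi$. Those that belong to $J_E[E]$ therefore lie in $J_E[\mathbb R^{(\mathbb N)}\times\{0\}]$, which has countable dimension. As $H$ is uncountable, some $\xi_h$ does not belong to $J_E[E]$. □

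**Theorem 4.3** *There is a pointed, convex cone of dimension $\mathfrak c$ that satisfies (D) but not (R).*

**Proof:** Take any Hamel basis $H$ of $X$. Let $\Phi$ consist of all lower semicontinuous functions $T\to[0,\infty]$ that are finite on $H$. Such a function is determined by a countable family of open sets, and $\Phi$ contains the nonnegative constants. Hence, $|\Phi|=\mathfrak c$.

Let $\mu$ be a finite, positive Borel measure integrating all members of $\Phi$. If its support were infinite, there would be pairwise disjoint open sets $U_i$, $i\in\mathbb N$, of positive measure. Then $\sum_i\mu(U_i)^{-1}\mathbf 1_{U_i}$ would be a nonintegrable member of $\Phi$. So the support is finite. It contains no point $t\notin H$, because $1/d(\cdot,t)$ belongs to $\Phi$ for such $t$. Thus, $\Phi$ is admissible, and Proposition 4.2 applies. □

Under the continuum hypothesis, this cone has dimension $\aleph_1$. Such cones can also exist when the continuum hypothesis fails.

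Recall that the *Sacks model* is the extension of Gödel's universe $L$ by the countable support iteration of Sacks forcing of length $\omega_2$. We use two known facts about it:

- **(S1)** $\mathfrak c=\aleph_2$, and there is a family $\mathcal S$ of $\aleph_1$ sequences $S=(S_i)_{i\in\mathbb N}$ of nonempty sets $S_i\subseteq\mathbb N$ with $|S_i|\le2^i$ such that $\mathbb N^{\mathbb N}=\bigcup_{S\in\mathcal S}\prod_iS_i$. This is the Sacks property together with the continuum hypothesis in $L$ (see Blass [2, Sec. 11.5]).
- **(S2)** Every analytic hypergraph on a Polish space has a $\mathbf\Delta^1_2$ maximal independent set (Schilhan [16, Th. 1.2]). Here, a hypergraph is a family of nonempty finite sets, and a set is independent if it includes no member of the family.

**Theorem 4.4** *In the Sacks model, there is a pointed, convex cone of dimension $\aleph_1$ that satisfies (D) but not (R).*

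**Proof:** Let $\mathcal A$ consist of the functions $i\mapsto\max S_i$ with $S\in\mathcal S$. Every element of $\mathbb N^{\mathbb N}$ is majorized by a member of $\mathcal A$. In particular, $\mathbb N^{\mathbb N}$ is a union of $\aleph_1$ compact sets, and so is every Borel subset of $T$.

The finite, linearly dependent subsets of $X$ form a Borel hypergraph. By (S2), $X$ has a Hamel basis $H$ of class $\mathbf\Delta^1_2$. Every $\mathbf\Sigma^1_2$ set is a union of $\aleph_1$ Borel sets (see Jech [10, Ch. 25]). Therefore, $T\setminus H$ is the union of a family $\mathcal C$ of at most $\aleph_1$ nonempty compact sets.

Fix a dense sequence $(z_m)$ in $T$. For $a\in\mathcal A$ and $S\in\mathcal S$, define the closed set

$$Z(a,S):=\bigcap_{i\in\mathbb N}\ \bigcup_{m\in S_i}\{t\in T\mid d(t,z_m)\le1/a(i)\}.$$

For each nonempty set $Z$ of this form and each $b\in\mathcal A$, put

$$U_i(Z):=\{t\in T\mid2^{-i}<d(t,Z)<2^{-i+2}\},\qquad\psi_{Z,b}:=\sum_ib(i)\,\mathbf 1_{U_i(Z)}.$$

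The open sets $U_i(Z)$ cover $T\setminus Z$, and each point lies in at most two of them. So $\psi_{Z,b}$ is finite and lower semicontinuous. Let $\Phi$ consist of the functions $\varphi_n$, the functions $\psi_{Z,b}$, and the functions $1/d(\cdot,C)$ with $C\in\mathcal C$. Then $|\Phi|\le\aleph_1$, and all members are finite on $H$.

Let $\mu$ be a finite, positive Borel measure integrating all members of $\Phi$. Suppose that its support is infinite, and choose distinct points $s_n$ in it that converge to some $s\in T$. Take $a\in\mathcal A$ such that, for every $i$, the points $s_1,\dots,s_{4^i}$ have mutual distances greater than $2/a(i)$. Choose $m_i$ with $d(s,z_{m_i})\le1/a(i)$, and then $S\in\mathcal S$ with $m_i\in S_i$ for all $i$.

The set $Z:=Z(a,S)$ contains $s$, but it contains at most $2^i$ of the points $s_1,\dots,s_{4^i}$. Hence, infinitely many $s_n$ lie outside $Z$, while $d(s_n,Z)\to0$. It follows that $\mu(U_i(Z))>0$ for infinitely many $i$. Choose $b\in\mathcal A$ with $b(i)\,\mu(U_i(Z))\ge1$ for all these $i$. Then $\psi_{Z,b}$ is not integrable, a contradiction.

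So the support of $\mu$ is finite. It misses every $C\in\mathcal C$, because $1/d(\cdot,C)$ is integrable. Thus, $\Phi$ is admissible. The cone from Proposition 4.2 has dimension at most $\aleph_1$, and its dimension is uncountable by Theorem 3.3. □

### 4.2 Convex cones in Cohen extensions

The next theorem goes in the opposite direction. The choice of forcing was suggested by Bergfalk, Lambie-Hanson and Šaroch [1, Th. 1.3], who showed that a nonfree abelian group is not Whitehead after sufficiently many Cohen reals are added. For the forcing facts used below, see Kunen [14, Ch. VII and VIII.2].

**Theorem 4.5** *Let $M$ be a model of ZFC and $\lambda$ an uncountable cardinal of $M$. Let $\gamma:\lambda\to\{0,1\}$ be generic over $M$ for the forcing with finite partial functions. In $M[\gamma]$, every convex cone of dimension less than $\lambda$ that satisfies (D) also satisfies (R).*

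**Proof:** We work in $M[\gamma]$, where cardinals are preserved and $\lambda\le\mathfrak c$. By Lemma 2.2 and Theorem 3.3, we may assume that $E=\mathbb R^{(\kappa)}$ for an infinite cardinal $\kappa<\lambda$ and that $K$ is pointed. Then $P:=K'$ is a closed, generating, convex cone in $\mathbb R^\kappa$. Let $(v_n)$ be a pointwise bounded sequence in $\mathbb R^\kappa$. By Lemma 2.4, it suffices to find $p\in P$ satisfying (1).

*Step 1: An intermediate model.* A rational box in $\mathbb R^\kappa$ is given by finitely many coordinates and a rational open interval for each of them. Let $\mathcal U$ be the set of codes of those boxes that miss $P$. Since $P$ is closed, a point belongs to $P$ exactly when it lies in no box coded in $\mathcal U$.

Both $\mathcal U$ and $\{(n,i,r)\in\mathbb N\times\kappa\times\mathbb Q\mid r<v_n(i)\}$ are subsets of sets of size $\kappa$ in $M$. By the countable chain condition, there is $A\subseteq\lambda$ in $M$ with $|A|\le\kappa$ such that $\mathcal U$ and $(v_n)$ belong to $N:=M[\gamma|_A]$. The restriction $\delta:=\gamma|_{\lambda\setminus A}$ is generic over $N$ for the finite partial functions on $\lambda\setminus A$, and $N[\delta]=M[\gamma]$.

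*Step 2: Majorizing a generic sum.* Fix in $M$ a sequence of distinct elements $\alpha_n\in\lambda\setminus A$. For $\eta:\lambda\setminus A\to\{0,1\}$, put

$$w(\eta):=\sum_n\eta(\alpha_n)\,2^{-n}v_n\in\mathbb R^\kappa.$$

Write $w(\delta)=p_1-p_2$ with $p_1,p_2\in P$. Then $q:=p_1+p_2$ satisfies $q\pm w(\delta)\in P$. Let $\dot q\in N$ be a name for $q$, and let $\dot\delta$ be the canonical name for the generic function. Some finite $\pi\subseteq\delta$ forces over $N$ that

$$\dot q\in\mathbb R^\kappa,\text{ and neither of the points }\dot q\pm w(\dot\delta)\text{ lies in a box coded in }\mathcal U. \tag{4}$$

*Step 3: Changing one value.* Let $\delta_n$ agree with $\delta$ except at $\alpha_n$, where the value is reversed. This reversal is induced by an automorphism of the forcing in $N$. Hence, $\delta_n$ is generic over $N$, and $N[\delta_n]=N[\delta]$.

Choose $n_0$ such that $\pi\subseteq\delta_n$ for all $n\ge n_0$. For these $n$, let $q_n$ be the interpretation of $\dot q$ by $\delta_n$. The sequence $(q_n)_{n\ge n_0}$ belongs to $N[\delta]$, being definable from $\dot q$, $\delta$ and $(\alpha_n)$. By (4), we have $q_n\pm w(\delta_n)\in P$. In particular, $q$ and $q_n$ belong to $P$. Since $w(\delta)-w(\delta_n)$ equals $2^{-n}v_n$ up to sign, addition gives

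$$q+q_n\pm2^{-n}v_n\in P\qquad\text{for all }n\ge n_0. \tag{5}$$

*Step 4: The sequence $(q_n)$ is pointwise bounded.* Fix $i<\kappa$ and $m\in\mathbb N$ with $|q(i)|\le m$. Some finite part of $\delta$ forces $|\dot q(i)|\le m$. It is contained in $\delta_n$ for all but finitely many $n$, and for those $n$ we have $|q_n(i)|\le m$.

Consequently, the series

$$p:=\sum_{n\ge n_0}2^{-n}(q+q_n)$$

converges in $\mathbb R^\kappa$. As $P$ is a closed, convex cone, it contains $p$ and each $p-2^{-n}(q+q_n)$ with $n\ge n_0$. Together with (5), this yields $p\pm4^{-n}v_n\in P$ for all $n\ge n_0$. □

If $M$ satisfies the generalized continuum hypothesis and $\lambda$ is regular, then $\mathfrak c=\lambda$ in $M[\gamma]$. In such a model, the dimension $\mathfrak c$ in Theorem 4.3 is the smallest possible one.

**Corollary 4.6** *If ZFC is consistent, each of the following statements is independent of ZFC together with $\mathfrak c=\aleph_2$:*

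1° *Every convex cone of dimension at most $\aleph_1$ that satisfies (D) also satisfies (R).*

2° *If $P\subseteq\mathbb R^{\omega_1}$ is a closed, generating, convex cone, then every linear functional on $\mathbb R^{\omega_1}$ that is nonnegative on $P$ is continuous.*

**Proof:** Statement 1° implies 2°. Indeed, as in Step 3 of the proof of Proposition 4.2, $P=K'$ for a cone $K\subseteq\mathbb R^{(\omega_1)}$ satisfying (D), and evaluations are continuous. By Theorem 4.5, both statements hold after adding $\aleph_2$ Cohen reals to $L$. Both fail in the Sacks model, as witnessed by the generating cone of Theorem 4.4 and its dual cone. In each of the two models, $\mathfrak c=\aleph_2$. □

## 5 Application to vector optimization problems

Let $K\subseteq E$ be a pointed, convex cone, $\Omega$ a nonempty set, and $f:\Omega\to E$. Consider the problem

$$f(x)\to\min\ \text{w.r.t. }K,\qquad x\in\Omega. \tag{$\mathcal P$}$$

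We call $(\mathcal P)$ *regular* if $f[\Omega]$ is convex, $\sigma(E,E')$-closed, and contained in $y_0+K$ for some $y_0\in E$. The set $f[\Omega]+K$ consists of the aspiration levels that some feasible point meets. One would like to recover it from the optimal values of the linearly scalarized problems:

$$f[\Omega]+K=\Big\{y\in E\ \Big|\ \forall\,x'\in K':\ x'(y)\ge\inf_{x\in\Omega}x'(f(x))\Big\}. \tag{6}$$

**Theorem 5.1** *The following assertions hold:*

1° *If the pointed, convex cone $K$ satisfies (R), then (6) holds for every regular problem.*

2° *If $K$ is a cone as in Proposition 4.2, then (6) fails for a regular problem in which $f$ is the identity and $\Omega$ is the intersection of $K$ with a half-space.*

**Proof:**

1° We use Choquet's argument for sums of closed sets in weakly complete cones (cf. [4]). The inclusion "⊆" is clear. Assume without loss of generality that $y_0=0$, and let $y$ belong to the right-hand side. A functional that is bounded below on $f[\Omega]+K$ belongs to $K'$. By separation, there are therefore nets $y_\beta\in f[\Omega]$ and $k_\beta\in K$ with $y_\beta+k_\beta\to y$ in $\sigma(E,E')$. Pass to a universal subnet.

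For $x'\in K'$, the numbers $x'(y_\beta)\in[0,x'(y_\beta+k_\beta)]$ are eventually bounded, hence convergent. Since $E'=K'-K'$ by Proposition 3.1, the formula $\xi(x'):=\lim_\beta x'(y_\beta)$ defines an element of $(K')'$. By (R), $y_\beta$ converges to some $\bar y\in E$. Then $\bar y\in f[\Omega]$ and $y-\bar y\in K''=K$.

2° Take $k$ and $\xi$ as in (2). By Proposition 3.1, $[0,k]_K$ has finite dimension. As $\xi\notin J_E[E]$, there is $z'\in E'$ that vanishes on $[0,k]_K$ and satisfies $\xi(z')=2$. Put $\Omega:=\{y\in K\mid z'(y)\ge1\}$. This set misses $[0,k]_K$, so $k\notin\Omega+K$.

Let $x'\in K'$ and $\varepsilon>0$. Since $\xi$ lies in the $\sigma(E'',E')$-closure of $J_E[K]$, there is $y\in K$ with

$$z'(y)>1\qquad\text{and}\qquad x'(y)<\xi(x')+\varepsilon\le x'(k)+\varepsilon.$$

Thus, $\Omega$ is nonempty, the problem is regular, and $k$ belongs to the right-hand side of (6). □

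Combining this result with Theorems 3.3, 4.3, 4.4 and 4.5, we obtain the following.

**Corollary 5.2** *Consider the statement that (6) holds for all regular problems whose pointed ordering cone satisfies (D) and has dimension at most $\kappa$. It is true for $\kappa=\aleph_0$ and false for $\kappa=\mathfrak c$. For $\kappa=\aleph_1$, it is independent of ZFC together with $\mathfrak c=\aleph_2$, provided that ZFC is consistent.*

## 6 Conclusions

The identity $(K')'=J_E[K]$ does not require finite dimension. For cones of countable dimension, it is characterized both by the facial condition (F) and by the dual condition (D). In dimension $\aleph_1$, the facial condition is no longer sufficient, while the sufficiency of the dual condition depends on the axioms of set theory.

We have not obtained a geometric characterization of (R) that is valid in all uncountable dimensions. Moreover, the least dimension of a cone satisfying (D) but not (R) has only been located between $\aleph_1$ and $\mathfrak c$, with both values possible when $\mathfrak c=\aleph_2$. It would be interesting to determine this cardinal under Martin's axiom and the negation of the continuum hypothesis.
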